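# Consistent Axiomatic Set Theories inside Strongly Normalizing Fragments of Fitch-Prawitz Set Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitch-Prawitz Set Theory, FPST, is naive set theory in which only normalizable deductions count. Working with the connectives $\bot,\supset,\wedge,\forall$, we determine which classical set theories it contains. For every consistent, recursively enumerable theory $T$ whose only predicate is $\in$, we construct a formula $U$ such that $T$ proves a sentence exactly when FPST proves its relativization to $U$. These proofs need the abstraction rules only for the substitution instances of finitely many terms, and every deduction restricted in this way is strongly normalizing. We also show that every total computable function is computed by a deduction in some strongly normalizing finite fragment, and that normalization of finite fragments is $\Pi^0_2$-complete.

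## 1 Introduction

Fitch-Prawitz Set Theory [10, 22] keeps the unrestricted abstraction rules of naive set theory, and avoids the paradoxes by rejecting deductions that have no normal form. Honsell, Liquori, Maksimović and Scagnetto [17] use it as the leading example for their logical framework with *locks*. In their encoding, each application of modus ponens waits for an oracle to certify normalizability. They point out that this test is only semi-decidable, that modus ponens can fail, and that the theory is largely unexplored.

Two questions arise. Which mathematics can be carried out in FPST? How much of it can be carried out with free use of lemmas, with a guarantee that the oracle will agree?

Provability alone is a poor answer. For Leibniz equality, FPST proves both $t=t$ and its negation (Proposition 2.1), so an embedding must also be shown to prove nothing unintended. Consistency of the abstraction principles is not enough either, since Crabbé showed that Zermelo's Separation already yields a deduction without normal form (see [7, 15]).

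We answer both questions for classical axiomatic theories. Write $\varphi^U$ for the result of restricting the quantifiers of $\varphi$ to $U$. Its atoms $x\in y$ are left unchanged, so they refer to the membership relation of FPST itself.

**Main Theorem.** *Let $T$ be a consistent, recursively enumerable, classical first-order theory whose only predicate is $\in$, with no function symbols. There are a formula $U(x)$ and a finite set $\mathcal S$ of abstraction terms such that:*

1. *every deduction of naive set theory that applies the abstraction rules only to substitution instances of members of $\mathcal S$ is strongly normalizing;*
2. *for every sentence $\varphi$, $T\vdash\varphi$ iff $\varphi^U$ has such a deduction iff FPST proves $\varphi^U$.*

Formulas are written with $\bot,\supset,\wedge,\forall$, and equality is a defined notion. The theorem applies to ZFC, to its extensions by large cardinal axioms, and to NF, in each case under the sole assumption of consistency. Both consistency and recursive enumerability are necessary (Corollary 4.4).

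The main device is a *delayed Russell paradox*. We put a chain of forwarding steps between Russell's set and its self-application, and label each step with a stage of a proof search. The set $\mathcal S$ licenses a step only when two adjacent labels fit together. The paradoxical cycle therefore closes only if the search finds an inconsistency in $T$. When $T$ is consistent there is no such cycle, and all deductions normalize. Inside the fragment, however, Russell's argument proves that the search fails. This is a consistency statement, and from it the fragment builds a model of $T$.

Replacing Russell's paradox by Yablo's gives a computational counterpart. Every total computable function is computed by a deduction in a strongly normalizing finite fragment (Theorem 4.6). It follows that no recursively enumerable criterion recognizes exactly the normalizing finite fragments.

One feature of our fragments is essential to the proofs. An abstraction term that merely occurs *inside* a member of $\mathcal S$ does not thereby acquire abstraction rules. We do not know whether the Main Theorem holds for sets $\mathcal S$ closed under subterms.

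Section 2 defines the fragments and develops their metatheory. Section 3 constructs the delayed paradox. Section 4 treats first-order theories, set theories and computable functions, and Section 5 discusses earlier work.

## 2 The System FPST and its Fragments

### 2.1 Syntax and Rules

Terms and formulas, taken up to renaming of bound variables, are

$$t,s ::= x \mid \lambda x.A \qquad\qquad A,B ::= t\in s \mid \bot \mid A\supset B \mid A\wedge B \mid \forall x\,A .$$

Implication associates to the right. We write $\neg A$ for $A\supset\bot$ and $\exists x\,A$ for $\neg\forall x\,\neg A$, and define $\leftrightarrow$ as usual. We do not use Fitch's primitive constructive negation. The *unfolding* of an atom $a=(t\in\lambda x.A)$ is $a^+=A[t/x]$.

**Definition 2.1 (FPST).** *Quasi-deductions* are built from the rules of intuitionistic natural deduction and the abstraction rules

$$\frac{a^+}{a}\;(\lambda I)\qquad\qquad\frac{a}{a^+}\;(\lambda E).$$

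*Ex falso* counts as the elimination rule for $\bot$. A *conversion* removes, in the usual way, an introduction whose conclusion is the major premise of an elimination. A quasi-deduction is *normal* if it admits no conversion, and *legal* if it reduces to a normal one. We write $\Gamma\vdash_{\sf FPST}A$ if there is a legal deduction of $A$ from $\Gamma$.

A normal deduction that does not end with an introduction consists of a chain of eliminations starting from an open assumption, together with their minor premises. Hence a closed normal deduction ends with an introduction, and $\nvdash_{\sf FPST}\bot$. This kind of consistency is weak, as the following instance of cut simulation [2] shows.

**Proposition 2.1.** *Let $t=s$ abbreviate $\forall z(t\in z\supset s\in z)$. Then $t=s\vdash_{\sf FPST}B$ for every $B$.*

*Proof.* Put $K=\lambda x.(x\in x\supset B)$ with $x$ fresh, and $C=(K\in K)$. Then $C^+=(C\supset B)$, and $C$ has a closed normal deduction $\delta$, namely the first half of Curry's paradox. Instantiate the assumption at $\lambda y.C$, with $y$ fresh, and apply it to the deduction of $t\in\lambda y.C$ obtained from $\delta$. Two uses of $(\lambda E)$ give $C\supset B$, and applying this to $\delta$ gives $B$. None of these major premises comes from an introduction. ∎

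**Definition 2.2 (Fragments).** A *basis* $\mathcal S$ is a set of abstraction terms, possibly with free variables. An *$\mathcal S$-atom* is an atom $t\in s$ in which $t$ is arbitrary and $s$ is a substitution instance of a member of $\mathcal S$. An *$\mathcal S$-deduction* is a quasi-deduction that uses $(\lambda I)$ and $(\lambda E)$ only for $\mathcal S$-atoms. We write $\vdash_{\mathcal S}$ for the resulting derivability relation. The basis is *strongly* (*weakly*) *normalizing* if all $\mathcal S$-deductions are, including those with open assumptions.

A finite basis thus amounts to finitely many axioms $\forall\vec y\,\forall x(x\in\lambda x.A\leftrightarrow A)$. The logical rules are unrestricted, and $\mathcal S$-deductions are closed under substitution. If $\mathcal S$ is normalizing, every $\mathcal S$-deduction is legal. In that case the side condition that [17] attaches to modus ponens is met at every step.

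An abstraction is *conjunctive* if its body is a conjunction, and *plain* otherwise. Substitution preserves this distinction. We use the following notation, in which $k$ and $z$ are fresh:

$$\begin{aligned}
\emptyset&=\lambda z.\bot, & \tau(t)&=(t\in\emptyset\supset t\in\emptyset), & \{x\mid A\}&=\lambda x.(A\wedge A),\\
[c;r]&=\lambda k.(\tau(c)\supset k\in r), & h(t,s)&=\lambda k.(k\in s\wedge\tau(t)).
\end{aligned}$$

The tautology $\tau(t)$ serves only to mention $t$. We call $[c;r]$ a *link* with *label* $c$. If it is an instance of a member of $\mathcal S$, then $\vdash_{\mathcal S}t\in[c;r]\leftrightarrow t\in r$.

For each arity $n$ we have infinitely many *codes*

$$f_i(t_1,\dots,t_n)=\lambda z.(t_1\in z\supset\dots\supset t_n\in z\supset\bot\supset\dots\supset\bot),$$

where $\bot$ is displayed $i+2$ times. The codes and $h$ are the *constructors*. They commute with substitution, are injective, and have pairwise disjoint ranges. Functions on terms can therefore be defined by recursion on constructors, with arbitrary values on the remaining terms. Distinct symbols below always receive distinct codes.

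A formula $A$ is *stable* if $\neg\neg A\supset A$ is derivable without abstraction rules. Negations and $\bot$ are stable. If $A$ and $A'$ are stable, so are $A\wedge A'$, $\forall x\,A$ and $B\supset A$.

A *stable translation* of a first-order language sends function symbols to constructors and predicates to stable formulas, and commutes with $\bot,\supset,\wedge,\forall$. All translated formulas are stable. Hence such a translation turns classical derivations into quasi-deductions without abstraction rules. Throughout, first-order logic has no built-in equality. When $=$ occurs, it is an ordinary predicate.

### 2.2 The Metatheory of the Fragments

We need a criterion for strong normalization of a basis, and a criterion for unprovability in the whole of FPST.

The *surface atoms* of a formula are its atomic subformulas that do not lie inside a term. A variable is *active* in $A$ if one of its free occurrences is the entire right side of a surface atom. An $\mathcal S$-atom is *plain* if its right side is plain.

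A plain $\mathcal S$-atom $a$ *calls* the atoms obtained as follows: take a surface atom of $a^+$ whose right side is an abstraction, and substitute arbitrary terms for the variables quantified above it.

**Definition 2.3 (Safe basis).** A basis $\mathcal S$ is *safe* if:

- (a) for each $\lambda x.A$ in $\mathcal S$, the right side of every surface atom of $A$ is a variable or a plain abstraction;
- (b) for each conjunctive $\lambda x.A$ in $\mathcal S$, $x$ is not active in $A$, and for each plain $\lambda x.A$ in $\mathcal S$, no variable is active in $A$;
- (c) there is no infinite sequence of plain $\mathcal S$-atoms in which each calls the next.

Condition (c) does not involve the conjunctive members. So adding conjunctive terms that satisfy (a) and (b) preserves safety.

**Theorem 2.2 (Strong normalization).** *Every safe basis is strongly normalizing.*

*Proof.* **Erasure.** Map a quasi-deduction to an untyped λ-term with pairs, recording the rules for $\supset$ and $\wedge$ and ignoring the other rules, all of which have one premise. A conversion for $\supset$ or $\wedge$ induces a reduction step of the erasure. A conversion for $\forall$ or $\lambda$ preserves the erasure and lowers the number of inferences. It therefore suffices to show that erasures are strongly normalizing.

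Let $\mathcal C$ be the set of reducibility candidates on untyped terms, defined as in [14, Chapters 6 and 14]. We use their standard properties:

- Each candidate contains the variables and is included in the candidate $SN$ of strongly normalizing terms.
- $\mathcal C$ is closed under nonempty intersections and under the operations $X\to Y$ and $X\times Y$.
- These two operations validate the introduction and elimination rules for $\supset$ and $\wedge$.

**Interpretation.** Let $\nu$ be any map from atoms to $\mathcal C$. An *environment* $\rho$ assigns to each variable $y$ a pair consisting of a term $\rho_1(y)$ and a function $\rho_2(y)$ from terms to $\mathcal C$. We regard $\rho_1$ as a substitution. Let $F_0$ be the constant function with value $SN$. Define by structural recursion

$$\begin{aligned}
\mathrm{ext}_\rho(y)&=\rho_2(y),\\
\mathrm{ext}_\rho(s)(u)&=\nu(u\in s\rho_1) &&\text{if $s$ is plain,}\\
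\mathrm{ext}_\rho(\lambda x.A)(u)&=[\![A]\!]\rho[x\mapsto(u,F_0)] &&\text{if $A$ is a conjunction,}\\
[\![t\in s]\!]\rho&=\mathrm{ext}_\rho(s)(t\rho_1).
\end{aligned}$$

Interpret $\supset$ and $\wedge$ by $\to$ and $\times$, $\bot$ by $\bigcap\mathcal C$, and $\forall x$ by the intersection over all pairs that can be assigned to $x$. Values depend only on the free variables. For every substitution $\theta$,

$$[\![A\theta]\!]\rho=[\![A]\!]\rho^\theta,\qquad\text{where }\rho^\theta(y)=\big((y\theta)\rho_1,\ \mathrm{ext}_\rho(y\theta)\big).\tag{1}$$

This follows by induction, simultaneously with $\mathrm{ext}_\rho(s\theta)=\mathrm{ext}_{\rho^\theta}(s)$, because substitution does not change which clause applies to an abstraction.

**Choice of $\nu$.** Let $\rho^0(y)=(y,F_0)$. Put $\nu(a)=[\![a^+]\!]\rho^0$ if $a$ is a plain $\mathcal S$-atom, and $\nu(a)=SN$ otherwise. In the first case, by (a) and (b), the right side of each surface atom of $a^+$ is a quantified variable or a plain abstraction. So the evaluation of $a^+$ consults $\nu$ only at atoms called by $a$. By (c), this is a definition by well-founded recursion.

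We claim that

$$[\![a]\!]\rho=[\![a^+]\!]\rho\quad\text{for every $\mathcal S$-atom $a$ and every $\rho$.}\tag{2}$$

Suppose that $a$ is plain. Then $a\rho_1$ is also a plain $\mathcal S$-atom, so $[\![a]\!]\rho=\nu(a\rho_1)=[\![a^+\rho_1]\!]\rho^0$. By (1), this is the value of $a^+$ in an environment with the same first components as $\rho$. By the description of its surface atoms just given, the value of $a^+$ depends only on first components. This proves (2) for $a$.

Now let $\lambda x.A$ be a conjunctive member of $\mathcal S$. By (a) and (b), $[\![A]\!]\rho$ does not depend on $\rho_2(x)$. Hence

$$[\![x\in\lambda x.A]\!]\rho=[\![A]\!]\rho[x\mapsto(\rho_1(x),F_0)]=[\![A]\!]\rho .$$

Every remaining $\mathcal S$-atom is a substitution instance of such an atom $x\in\lambda x.A$, so (1) gives (2).

**Soundness.** Consider an $\mathcal S$-deduction of $A$ and any $\rho$. If each assumption variable of type $B$ in its erasure is replaced by a member of $[\![B]\!]\rho$, the result lies in $[\![A]\!]\rho$. This is shown by induction on the deduction. The cases for $\supset$ and $\wedge$ are the properties of candidates listed above. The rule $(\forall I)$ uses the eigenvariable condition, $(\forall E)$ uses (1), *ex falso* uses the minimality of $[\![\bot]\!]$, and the abstraction rules use (2). Replacing each variable by itself shows that the erasure is strongly normalizing. ∎

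For unprovability we use three truth values. A *valuation* is a map $v$ from atoms to $\{0,\frac12,1\}$. It is extended to formulas by

$$v(\bot)=0,\qquad v(A\supset B)=\max(1-v(A),v(B)),$$
$$v(A\wedge B)=\min(v(A),v(B)),\qquad v(\forall x\,A)=\min_t v(A[t/x]),$$

where $t$ ranges over all terms. A valuation is *coherent* if $v(a)=v(a^+)$ for every atom that has an unfolding.

We also need atoms whose values can be chosen freely. Put

$$W(t)=\lambda z.(\tau(t)\supset z\in z),\qquad O(t)=(W(t)\in W(t)).$$

**Lemma 2.3 (Existence of valuations).** *For every set $X$ of terms there is a coherent valuation with $v(O(t))=1$ for $t$ in $X$, and $v(O(t))=0$ for all other $t$.*

*Proof.* Given $v$, let $v'$ take the prescribed values on the atoms $O(t)$, the value $v(a^+)$ on every other atom $a$ that has an unfolding, and the value $\frac12$ elsewhere. The map $v\mapsto v'$ is monotone for the order in which $\frac12$ lies below both $0$ and $1$. Transfinite iteration from the constant valuation $\frac12$ therefore reaches a fixed point $v$.

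There $v(t\in\emptyset)=0$, so $v(\tau(t))=1$. Since $O(t)^+$ is $\tau(t)\supset O(t)$, coherence also holds at $O(t)$. ∎

**Lemma 2.4 (Soundness for legal deductions).** *If $\vdash_{\sf FPST}A$ and $v$ is coherent, then $v(A)\neq0$.*

*Proof.* Consider a normal deduction of $A$ from $\Gamma$. We show by induction that, for every substitution $\theta$ giving all of $\Gamma\theta$ the value $1$:

- $v(A\theta)\ne0$;
- $v(A\theta)=1$ if the deduction does not end with an introduction.

Assumptions are immediate. In an elimination, the major premise does not come from an introduction, so it has value $1$. This excludes *ex falso* and settles $\wedge$, $\forall$ and $\lambda$. For $(\supset E)$, the minor premise has nonzero value, which forces the conclusion to have value $1$.

For $(\supset I)$, suppose that $v(B\theta\supset C\theta)=0$. Then $v(B\theta)=1$ and $v(C\theta)=0$, contrary to the induction hypothesis for the deduction of $C$ from $\Gamma,B$. For $(\forall I)$, apply the induction hypothesis to every modification of $\theta$ at the eigenvariable. The cases $(\wedge I)$ and $(\lambda I)$ are immediate. ∎

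## 3 The Fragment of a Horn Theory

A *Horn theory* $H$ is a set of universally closed clauses $a_1\wedge\dots\wedge a_n\supset a_0$, where $n\ge0$, the formulas $a_1,\dots,a_n$ are atomic, and $a_0$ is atomic or $\bot$.

We represent the function symbols of $H$ by constructors, its predicate symbols by codes, and $\bot$ by a nullary code $\mathsf{false}$. Each $a_i$ then becomes a *term*, which we also write $a_i$. With further codes $\mathsf{nil}$ and $t\cdot s$, the latter associating to the right, we form stacks of goals. Put $\mathsf{start}=\mathsf{false}\cdot\mathsf{nil}$.

**Definition 3.1 (The basis $\mathcal S_H$).** The basis $\mathcal S_H$ consists of

$$R=\lambda k.\neg(k\in[\mathsf{start};k]),\qquad[\mathsf{nil};R],$$

and, for each clause, the link

$$[\,a_0\cdot s;\ [\,a_1\cdots a_n\cdot s;\ r\,]\,],$$

where $s$ and $r$ are fresh variables. We also put

$$\mathrm{Good}(s)=\exists r\,\forall k\,(k\in[s;r]\leftrightarrow k\in R),\qquad
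\mathrm{Holds}(a)=\forall s\,(\mathrm{Good}(s)\supset\mathrm{Good}(a\cdot s)).$$

If $H$ is finite, so is $\mathcal S_H$. Both formulas are stable, and all their surface atoms have plain right sides.

**Lemma 3.1 (Derivability).** *The translation $a\mapsto\mathrm{Holds}(a)$ of atomic formulas sends every clause of $H$ to a theorem of $\mathcal S_H$.*

*Proof.* The following three formulas are derivable.

1. $\mathrm{Good}(\mathsf{nil})$. The witness is $R$.
2. $\mathrm{Good}(a_1\cdots a_n\cdot s)\supset\mathrm{Good}(a_0\cdot s)$, for each clause. A witness $r$ for the premise gives the witness $[a_1\cdots a_n\cdot s;r]$ for the conclusion, by the link for that clause.
3. $\neg\mathrm{Good}(\mathsf{start})$. Given a witness $r$, take $k=r$. Then $r\in[\mathsf{start};r]$ is equivalent to $r\in R$, which unfolds to $\neg(r\in[\mathsf{start};r])$. This yields $\bot$.

Arguing from witnesses is legitimate in 2 and 3, because the conclusions drawn are stable.

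Assume $\mathrm{Holds}(a_i)$ for $1\le i\le n$, and assume $\mathrm{Good}(s)$. Applying these assumptions from $i=n$ down to $i=1$ gives $\mathrm{Good}(a_1\cdots a_n\cdot s)$, and 2 gives $\mathrm{Good}(a_0\cdot s)$. This proves $\mathrm{Holds}(a_0)$. If $a_0$ is $\mathsf{false}$, then 1 and 3 give $\bot$. ∎

**Lemma 3.2 (Safety).** *If $H$ has a model, then $\mathcal S_H$ is safe.*

*Proof.* Conditions (a) and (b) hold because every surface atom in the body of a member has a plain right side.

For (c), note that $R$ is not a link, and that $\emptyset$ is neither $R$ nor a link. The atom $t\in R$ calls only $t\in[\mathsf{start};t]$. An $\mathcal S_H$-atom $t\in[c;r]$ calls only $t\in r$ and $c\in\emptyset$, and the latter is not an $\mathcal S_H$-atom.

Since $r$ is smaller than $[c;r]$, an infinite chain of calls has $R$ as its right side infinitely often. Between two consecutive such occurrences, the right sides are links $[c_0;r_0],\dots,[c_m;r_m]$ with

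$$c_0=\mathsf{start},\qquad r_i=[c_{i+1};r_{i+1}]\ \ (i<m),\qquad r_m=R.$$

Each of these links is an instance of a member of $\mathcal S_H$. Therefore $c_m=\mathsf{nil}$, and each pair $(c_i,c_{i+1})$ is a substitution instance of $(a_0\cdot s,\ a_1\cdots a_n\cdot s)$ for some clause.

Let $M$ be a model of $H$. Choose a map $\mathrm{val}$ from all terms to $M$ that commutes with the function symbols of $H$. Define the *true stacks* inductively: $\mathsf{nil}$ is true, and $P(\vec t\,)\cdot s$ is true if $s$ is true and $M\models P(\mathrm{val}\,\vec t\,)$.

If $c_{i+1}$ is true, the premises of the corresponding instance of the clause hold in $M$. Its conclusion is then an atomic formula that holds in $M$, so $c_i$ is true. Since $c_m$ is true, so is $\mathsf{start}$. This is impossible, because $\mathsf{false}$ is not of the form $P(\vec t\,)$. ∎

## 4 Case Studies

### 4.1 First-Order Theories

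We use three classical results. Here $\mathrm{Con}(\alpha)$ is the usual consistency statement for a sentence $\alpha$.

- **Finite axiomatization** (Kleene [19]). Let $T$ be a recursively enumerable theory in a finite relational language, in logic without equality. There is a sentence $\alpha$, with finitely many additional predicates, whose consequences in the language of $T$ are exactly the theorems of $T$.
- **Arithmetized completeness** (Hilbert and Bernays; see [9, §6]). For every relational sentence $\alpha$ there are arithmetical formulas which, provably in $\mathsf{PA}+\mathrm{Con}(\alpha)$, define a nonempty domain and relations on it satisfying $\alpha$.
- **The MRDP theorem in PA** [11]. Every $\Pi^0_1$ sentence is equivalent in $\mathsf{PA}$ to one of the form $\forall\vec x\,\neg(p(\vec x)=q(\vec x))$, where $p$ and $q$ are terms in $0,\mathsf{suc},+,\times$.

Fix $T$ and $\alpha$ as in the first result, and fix $p,q$ for $\mathrm{Con}(\alpha)$. For use in Section 4.2, add the binary function symbol $h$ to the language. Let $\beta$ be the conjunction of $\alpha$ with the sentences

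$$\forall\vec x\,\forall z\,\big(P(x_1,\dots,h(x_i,z),\dots,x_n)\leftrightarrow P(x_1,\dots,x_n)\big),\tag{3}$$

one for each predicate $P$ of $T$ or $\alpha$ and each argument place $i$. Every model of $\alpha$ becomes a model of $\beta$ when $h$ is read as the first projection.

Let $H$ be the finite Horn theory in $=,0,\mathsf{suc},+,\times,h$ with the following axioms:

- $=$ is an equivalence relation and a congruence for $\mathsf{suc},+,\times$;
- $\mathsf{suc}$ is injective and omits $0$;
- $+$ and $\times$ satisfy their recursion equations;
- $h(x,z)=x$;
- $\neg(p(\vec x)=q(\vec x))$.

If $T$ is consistent, then so is $\alpha$. In that case $\mathbb N$, with $h$ as first projection, is a model of $H$.

**Lemma 4.1 (An internal model).** *There are a finite basis $\mathcal S_T$ and a stable translation $(\cdot)^d$ with $\vdash_{\mathcal S_T}\beta^d$. The basis consists of $\mathcal S_H$ and conjunctive terms satisfying (a) and (b), and the translation sends the symbol $h$ to the constructor $h$.*

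*Proof.* Let $H^+$ extend $H$ by a predicate $N$, the axioms $N(0)$ and $\forall x(N(x)\supset N(\mathsf{suc}\,x))$, and the universal closures of

$$\psi(0)\supset\forall x(\psi(x)\supset\psi(\mathsf{suc}\,x))\supset\forall x(N(x)\supset\psi(x))$$

for all formulas $\psi$ of the extended language.

We first interpret $\beta$ in $H^+$, classically. In a model of $H^+$, let $N'(x)$ be $\exists y(N(y)\wedge x=y)$. This class contains $0$ and is closed under $\mathsf{suc}$ and $=$. It satisfies induction for every formula $\psi$ that respects $=$, by the scheme applied to $N'\wedge\psi$. Induction shows that it is closed under $+$ and $\times$. Its quotient by $=$ is therefore a model of $\mathsf{PA}+\mathrm{Con}(\alpha)$.

Arithmetized completeness defines a model $D$ of $\alpha$ inside this quotient. Let $\pi$ send an element of the original model to its equivalence class if that class lies in $D$, and to the least element of $D$ otherwise. Then $\pi$ is definable, is onto $D$, and respects $=$.

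Pull the relations of $D$ back along $\pi$. The resulting structure satisfies $\alpha$, since a surjection that preserves and reflects all predicates preserves truth in logic without equality. It satisfies (3), since $h(x,z)=x$. The defining formulas do not depend on the model. By completeness, finitely many axioms of $H^+$ prove the corresponding translation of $\beta$.

Next we translate $H^+$ by the stable translation

$$(t=s)^\circ=\mathrm{Holds}(t=s),\qquad
N(t)^\circ=\forall z\big(0\in z\supset\forall y(y\in z\supset\mathsf{suc}\,y\in z)\supset\neg\neg(t\in z)\big).$$

The axioms of $H$ become theorems by Lemma 3.1. The two closure axioms for $N$ become theorems of pure logic. For an instance of the scheme, take $z=\{x\mid\psi^\circ\}$ and use the stability of $\psi^\circ$.

The right side of each surface atom of $\psi^\circ$ is either plain or the bound variable $z$ of an occurrence of $N^\circ$. So $\{x\mid\psi^\circ\}$ satisfies (a) and (b). Add the finitely many required terms of this form to $\mathcal S_H$, and compose the two translations. ∎

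The translation $(\cdot)^d$ may validate sentences that $T$ does not prove. To correct this, we use it only as a default. Give each predicate $P$ of $\beta$ a fresh code, also written $P$, and define two more stable translations:

$$P^o(\vec x)=\neg\neg O(P(\vec x)),\qquad
P^*(\vec x)=\big(\beta^o\supset P^o(\vec x)\big)\wedge\big(\neg\beta^o\supset P^d(\vec x)\big).$$

Both send $h$ to the constructor $h$.

**Theorem 4.2 (Adequacy for first-order theories).** *Let $T$ be a recursively enumerable classical theory in a finite relational language, and let $\varphi$ be a sentence of that language.*

1. *If $T\vdash\varphi$, then $\vdash_{\mathcal S_T}\varphi^*$.*
2. *If $T$ is consistent, then $\mathcal S_T$ is safe, and hence strongly normalizing.*
3. *If $\vdash_{\sf FPST}\varphi^*$, then $T\vdash\varphi$.*

*Proof.* (1) Under the assumption $\beta^o$, each $P^*$ is equivalent to $P^o$, so $\beta^*$ follows. Under the assumption $\neg\beta^o$, each $P^*$ is equivalent to $P^d$, so $\beta^*$ follows from Lemma 4.1. Together these give $\neg\neg\beta^*$, and by stability $\vdash_{\mathcal S_T}\beta^*$. Every theorem of $T$ is a classical consequence of $\beta$.

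(2) Since $H$ has a model, this follows from Lemmas 3.2 and 4.1 and Theorem 2.2.

(3) Suppose that $T\nvdash\varphi$. Take a countable model $M$ of $\beta\wedge\neg\varphi$ in which $h$ is the first projection. Choose a map $e$ from terms to $M$ that sends the variables onto $M$ and satisfies $e(h(t,s))=e(t)$. By Lemma 2.3, there is a coherent valuation $v$ such that

$$v(O(P(\vec t\,)))\text{ is the truth value of }P(e\vec t\,)\text{ in }M,\tag{4}$$

for every predicate $P$ of $\beta$.

Since $e$ is onto, induction on $\psi$ shows that $v(\psi^o(\vec t\,))$ is the truth value of $\psi(e\vec t\,)$. In particular $v(\beta^o)=1$. Hence $v(P^*(\vec t\,))=v(P^o(\vec t\,))$, whatever the value of $P^d(\vec t\,)$. The same induction now gives:

$$v(\psi^*(\vec t\,))\text{ is the truth value of }\psi(e\vec t\,)\text{ in }M.\tag{5}$$

Thus $v(\varphi^*)=0$, and $\nvdash_{\sf FPST}\varphi^*$ by Lemma 2.4. ∎

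### 4.2 Set Theories

Suppose now that the only predicate of $T$ is membership. Write $E(x,y)$ for its translation $(x\in y)^*$. We replace $E$ by the actual membership relation of FPST.

**Definition 4.1 (The class $U$).** With a fresh unary code $V$, put

$$Z(x)=\{k\mid E(k,x)\},\qquad \hat x=h(x,Z(x)),$$
$$U(u)=\Big(\big(\forall x\,O(V(\hat x))\big)\supset O(V(u))\Big)\ \wedge\ \forall k\,\big(k\in u\leftrightarrow E(k,u)\big).$$

Let $\mathcal S_T'$ be $\mathcal S_T$ together with $Z(x)$ and $h(x,z)$. The formula $\varphi^U$ is obtained from $\varphi$ by replacing each subformula $\forall x\,\psi$ with $\forall x(U(x)\supset\psi^U)$.

The second conjunct of $U$ says that $u$ has exactly the members that $E$ ascribes to it. The first conjunct lets a valuation exclude all terms not of the form $\hat t$, including the paradoxical ones.

**Theorem 4.3 (Adequacy for set theories).** *Let $T$ be a recursively enumerable classical theory in the language $\{\in\}$, and let $\varphi$ be a sentence of that language.*

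1. *If $T\vdash\varphi$, then $\vdash_{\mathcal S'_T}\varphi^U$.*
2. *If $T$ is consistent, then $\mathcal S'_T$ is safe, and hence strongly normalizing.*
3. *If $\vdash_{\sf FPST}\varphi^U$, then $T\vdash\varphi$.*

*Proof.* (1) We reason in $\mathcal S_T'$. For each formula $\psi$ of the language of $T$, the sentences (3) imply $\psi(h(x,z))\leftrightarrow\psi(x)$. Since $\beta^*$ is derivable, we obtain

$$\psi^*(\hat x)\leftrightarrow\psi^*(x).\tag{6}$$

The rules for the two new terms give $k\in\hat x\leftrightarrow E(k,x)$. By (6), this yields the second conjunct of $U(\hat x)$. The first conjunct is a logical truth. So $U(\hat x)$ is derivable.

We show by induction on $\psi(\vec y)$ that $\psi^U\leftrightarrow\psi^*$ follows from the assumptions $U(y_i)$. For atoms, use the second conjunct of $U$. The connectives are immediate. For a quantifier, the induction hypothesis reduces the claim to

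$$\forall x(U(x)\supset\psi^*(x))\leftrightarrow\forall x\,\psi^*(x).$$

The direction from right to left is trivial. For the other, instantiate at $\hat x$ and use (6). The assertion now follows from Theorem 4.2(1).

(2) The two new terms are conjunctive. In $E(k,x)$, the right side of every surface atom is plain or a quantified variable. In the body of $h(x,z)$, the right sides are $z$ and $\emptyset$. So both terms satisfy (a) and (b), and safety is preserved.

(3) Suppose that $T\nvdash\varphi$, and choose $M$ and $e$ as in the proof of Theorem 4.2. Lemma 2.3 provides a coherent $v$ that satisfies (4) and also has $v(O(V(u)))=1$ if $u$ is of the form $\hat t$, and $v(O(V(u)))=0$ otherwise. Then (5) holds for $v$.

Coherence gives $v(s\in\hat t\,)=v(E(s,t))$. By (5), this is the truth value of $e(s)\in e(t)$ in $M$. Since $e(\hat t\,)=e(t)$, it also equals $v(E(s,\hat t\,))$. Hence $v(U(\hat t\,))=1$. For all other terms $u$, the first conjunct gives $v(U(u))=0$.

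Induction on $\psi$ now shows that $v(\psi^U(\hat t_1,\dots,\hat t_n))$ is the truth value of $\psi(e(t_1),\dots,e(t_n))$ in $M$. Thus $v(\varphi^U)=0$, and Lemma 2.4 applies. ∎

For consistent $T$, part 2 makes every $\mathcal S_T'$-deduction legal. Parts 1 and 3 then close the cycle of implications, which proves the Main Theorem.

**Corollary 4.4.** *For classical theories in the language $\{\in\}$, the following hold.*

1. *A deductively closed theory has the form $\{\varphi:\ \vdash_{\sf FPST}\varphi^U\}$ for some formula $U$ iff it is consistent and recursively enumerable.*
2. *For recursively enumerable $T$, the basis $\mathcal S'_T$ is strongly normalizing iff it is weakly normalizing iff $T$ is consistent.*
3. *The union of the bases $\mathcal S'_T$, over all consistent recursively enumerable $T$, is strongly normalizing.*

*Proof.* (1) The conditions are sufficient by the Main Theorem. They are necessary because the theorems of FPST are recursively enumerable and do not include $\bot$.

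(2) If $T$ is consistent, use Theorem 4.3(2). Otherwise $\vdash_{\mathcal S'_T}\bot$, and this deduction has no normal form.

(3) We use the same codes for the symbols of $H$ in every case. The plain members of the union then form the basis of a single Horn theory, which is true in $\mathbb N$. Lemma 3.2 and Theorem 2.2 do not require finiteness. ∎

Part 3 is a gluing principle in the spirit of [17]. Deductions imported from different consistent theories, each relativized to its own class, can be combined freely and remain legal. This holds even when the theories contradict one another.

### 4.3 Total Computable Functions

The preceding translations are classical, and we extracted no programs from them. We now show that finite fragments also compute all total computable functions.

Consider a deterministic register machine with $m$ registers. Represent its states by $m$-ary codes, including an initial state $q_0$ and a final state $\mathsf{stop}$. A *configuration* is a term $q(\vec t\,)$ with arbitrary arguments. An increment instruction gives one *transition* $l\to l'$, and a test instruction gives two:

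$$q(\dots x_i\dots)\to q'(\dots\mathsf{suc}\,x_i\dots);$$
$$q(\dots\mathsf{suc}\,x_i\dots)\to q'(\dots x_i\dots),\qquad q(\dots0\dots)\to q''(\dots0\dots).$$

We also write $\to$ for substitution instances of transitions. Put $\mathsf{init}(x)=q_0(x,0,\dots,0)$.

Let $\mathrm{Inv}(z)$ be the conjunction of $\forall\vec x\,(\mathsf{stop}(\vec x)\in z)$ and the formulas $\forall\vec x\,(l'\in z\supset l\in z)$ for all transitions. Define

$$\mathrm{Halt}(c)=\forall z(\mathrm{Inv}(z)\supset c\in z),\qquad
\mathrm{Nat}(t)=\forall z\big(0\in z\supset\forall y(y\in z\supset\mathsf{suc}\,y\in z)\supset t\in z\big).$$

Pure logic proves $\mathrm{Halt}(\mathsf{stop}(\vec x))$, $\mathrm{Halt}(l')\supset\mathrm{Halt}(l)$, $\mathrm{Nat}(0)$ and $\mathrm{Nat}(x)\supset\mathrm{Nat}(\mathsf{suc}\,x)$.

**Lemma 4.5 (Normal deductions are runs).** *A closed normal deduction of $\mathrm{Halt}(c)$ displays a run $c\to\dots\to\mathsf{stop}(\vec t\,)$.*

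*Proof.* The deduction ends with two introductions, above which stands a normal deduction of $c\in z$ from $\mathrm{Inv}(z)$. Since $z$ is a variable, this atom has no introduction rule, so it is reached by eliminations from $\mathrm{Inv}(z)$. No such chain of eliminations reaches $\bot$. Hence either $c$ is $\mathsf{stop}(\vec t\,)$, or $c\to c'$ and the minor premise is a smaller normal deduction of $c'\in z$ from $\mathrm{Inv}(z)$. Conclude by induction. ∎

**Theorem 4.6 (Adequacy for computable functions).** *From a program for a partial computable function $f$, one can compute a machine for $f$, a finite basis $\mathcal S_f$, and a closed $\mathcal S_f$-deduction of*

$$\forall x\,\big(\mathrm{Nat}(x)\supset\mathrm{Halt}(\mathsf{init}(x))\big).\tag{7}$$

*If $f$ is total, then $\mathcal S_f$ is strongly normalizing. In that case the deduction, applied to the numeral $\bar n$ and a closed $\mathcal S_f$-deduction of $\mathrm{Nat}(\bar n)$, normalizes to a deduction displaying the run that outputs $f(n)$. If $f$ is not total, then $\mathcal S_f$ is not weakly normalizing.*

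*Proof.* **The machine.** We arrange that, if $f$ is total, the machine halts from every state and with all register contents (compare [5]). The machine keeps its input and a clock $b$ in separate registers, and works in rounds. In each round it clears all other registers and simulates the given program on a copy of the input for at most $b$ steps. It stops if the simulation has halted, and otherwise increases $b$.

A round can be programmed with bounded loops only, so it ends wherever it is entered. Every later round is a correct simulation on one fixed input. So the machine always halts if $f$ is total.

In that case there is no infinite $\to$-chain of terms either. Indeed, read an argument $\mathsf{suc}^j(t)$, with $t$ not a successor, as the number $j$. This turns every such chain into a run.

**The basis.** Fix a variable $u$, which stays free until the end of the construction, and put $Q=\mathrm{Halt}(u)$. For a configuration $c=q(\vec t\,)$, let

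$$\mathrm{Ok}(c)=\mathrm{Nat}(t_1)\wedge\dots\wedge\mathrm{Nat}(t_m)\wedge(\mathrm{Halt}(c)\supset Q).$$

With fresh nullary codes $*$ and $\diamond$, define

$$Y(c)=\lambda y.\,\forall d\,\forall r\,\Big([c;[d;r]]\in[*;y]\ \supset\ y\in[c;[d;r]]\ \supset\ Q\Big),$$
$$G=\lambda w.\,\forall z(\mathrm{Cl}(z)\supset w\in z).$$

Here $\mathrm{Cl}(z)$ is the conjunction of the formulas

$$\forall\vec x\,\big(\mathrm{Ok}(c)\supset[c;Y(c)]\in z\big),\qquad
\forall\vec x\,\forall r\,\big([l';r]\in z\supset[l;[l';r]]\in z\big),$$

where $c=q(\vec x)$ ranges over the states and $l\to l'$ over the transitions. With the same ranges, the plain members of $\mathcal S_f$ are

$$Y(c),\quad[c;Y(c)],\quad[l;[l';r]],\quad G,\quad[*;G],\quad[\diamond;[d;r]],$$

where $d$ and $r$ are variables. The conjunctive members are those named in Steps 2 and 3 below.

Unfolding $G$ proves $\mathrm{Cl}(G)$. Write $A(c)$ for $G\in Y(c)$. For every configuration $c$, the basis proves

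$$A(c)\leftrightarrow\forall d\,\forall r\,\big([c;[d;r]]\in G\supset G\in[c;[d;r]]\supset Q\big).\tag{8}$$

Informally, $A(c)$ says that $A(c')\supset Q$ for every later configuration $c'$. This is Yablo's paradox [25] with $Q$ in place of $\bot$.

**Step 1: for each transition $l\to l'$, the formulas $\mathrm{Ok}(l')$ and $A(l)$ imply $Q$.** Assume both. Suppose that a term $w=[l';r]$ satisfies $w\in G$ and $G\in w$. Then $[l;w]\in G$ by $\mathrm{Cl}(G)$, and $G\in[l;w]$ by the link for the transition. So $Q$ follows from $A(l)$ and (8).

Apply this observation first to $w=[l';[d;r]]$. By (8), it proves $A(l')$. Then apply it to $w=[l';Y(l')]$. Here $w\in G$ follows from $\mathrm{Ok}(l')$, and $G\in w$ follows from $A(l')$. We obtain $Q$.

**Step 2: for $c=q(\vec x)$, the formulas $\mathrm{Ok}(c)$ and $A(c)$ imply $Q$.** If $q$ is $\mathsf{stop}$, then $\mathrm{Ok}(c)$ already implies $Q$. If $q$ is an increment, then $\mathrm{Ok}(c)$ implies $\mathrm{Ok}(l')$, and Step 1 applies.

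If $q$ tests register $i$, let $c_x$ be $c$ with $x$ in place $i$, and put

$$B(x)=(\mathrm{Halt}(c_x)\supset Q)\supset A(c_x)\supset Q.$$

Under the assumptions $\mathrm{Nat}(x_j)$ for $j\ne i$, Step 1 gives $B(0)$ and $\mathrm{Nat}(x)\supset B(\mathsf{suc}\,x)$. Instantiating $\mathrm{Nat}(x_i)$ at $\{x\mid\mathrm{Nat}(x)\wedge B(x)\}$ gives $B(x_i)$, as required.

**Step 3: $A(c)$ holds for every configuration $c$.** Put $K=\{w\mid G\in[\diamond;w]\supset Q\}$. For any link $w$, the basis proves

$$w\in K\leftrightarrow(G\in w\supset Q).$$

The first group of conjuncts of $\mathrm{Cl}(K)$ therefore follows from Step 2. The second group follows from $G\in[l;[l';r]]\leftrightarrow G\in[l';r]$. So $w\in G$ implies $w\in K$. Taking $w=[c;[d;r]]$ gives the right side of (8).

Steps 2 and 3 prove $\mathrm{Ok}(c)\supset Q$. Take both $c$ and $u$ to be $\mathsf{init}(x)$. Then $\mathrm{Ok}(c)$ follows from $\mathrm{Nat}(x)$, and we obtain (7).

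**Safety.** In the body of each member of $\mathcal S_f$, the right side of every surface atom is plain or a quantified variable. This gives (a) and (b).

For (c), assume that $f$ is total. We suppress the term substituted for $u$, which plays no role. Atoms $t\in G$ call nothing, and atoms $t\in\emptyset$ are not $\mathcal S_f$-atoms. Apart from the latter, a link atom calls only an atom with a smaller right side. So an infinite chain of calls contains infinitely many atoms $t\in Y(c)$, with $c$ a configuration. Such an atom makes two kinds of calls.

- It calls atoms $w\in[*;t]$. These are $\mathcal S_f$-atoms only when $t$ is an instance of $G$, and then the chain ends at the next step.
- It calls atoms $t\in[c;[d;r]]$. These are $\mathcal S_f$-atoms only when $c\to d$. The next atom, $t\in[d;r]$, is an $\mathcal S_f$-atom only when $r=Y(d)$, or when $r=[d';r']$ with $d\to d'$, and so on.

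Thus consecutive right sides $Y(c)$ and $Y(c')$ in an infinite chain satisfy $c\to^+c'$. This contradicts the choice of the machine, so $\mathcal S_f$ is safe.

For total $f$, the assertions now follow from Theorem 2.2 and Lemma 4.5. If $f(n)$ is undefined, (7) still yields an $\mathcal S_f$-deduction of $\mathrm{Halt}(\mathsf{init}(\bar n))$. By Lemma 4.5, it has no normal form. ∎

**Corollary 4.7.** *The set of strongly normalizing finite bases and the set of weakly normalizing finite bases are both $\Pi^0_2$-complete.*

*Proof.* For a single deduction, both properties are $\Sigma^0_1$. In the strong case this uses König's lemma. Hence both sets are $\Pi^0_2$. Theorem 4.6 reduces the totality problem to each of them. ∎

## 5 Related Work

The restriction to normalizable deductions is Prawitz's reformulation [22] of Fitch's system [10]. Its encoding by locks and a fixed point theorem appear in [17]. Honsell, Lenisa, Liquori and Scagnetto [16] went on to define the partial recursive functions in the theory, and to relate an extension of it to hyperuniverses. To our knowledge, no faithful embedding of ZFC into FPST was known, with or without a guarantee of normalization.

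Earlier normalization theorems for set theory concern particular systems. Crabbé [4] treats stratified comprehension. Hallnäs [15] studies the obstacles caused by Separation, and Bailin [1] obtains normalization for Zermelo's theory by adding a rule or changing the notion of reduction. Dowek and Miquel [7] recast intuitionistic Zermelo set theory in a language of pointed graphs. Moczydłowski [21] proves weak normalization for a calculus for IZF with Replacement. The last two works deal with constructive disjunction and existence, which our Main Theorem does not. On the other hand, it covers every consistent recursively enumerable classical theory of membership, and uses only Prawitz's rules and conversions.

In deduction modulo, Dowek and Burel showed how to turn consistent sets of axioms into polarized rewrite systems (see the survey [6]). Burel and Kirchner [3] proved that cut admissibility is undecidable. There one is free to choose new rules for each theory, whereas in FPST the unfolding of every atom is fixed in advance. Incurvati and Murzi [18] showed that maximal consistency does not single out an axiomatizable part of naive comprehension. Corollaries 4.4 and 4.7 give related limits for normalization: it excludes no consistent axiomatic set theory, and it cannot be recognized effectively.

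Several of our tools are borrowed. Theorem 2.2 combines Girard's candidates [14], used as a model in the manner of Dowek and Werner [8], with Gilmore's reading of the left side of $\in$ as a name [13]. Lemma 2.3 is the fixed point construction of Gilmore [12] and Kripke [20]. Lemma 2.4 is a natural deduction form of the three-valued soundness of cut-free proofs, which Ripley [23] applied to naive set theory. The goal stacks of Section 3 come from the binarization of logic programs [24]. The case distinction in $P^*$ follows Löwenheim's formula for Boolean equations, and the first conjunct of $U$ follows Prucnal's substitution.
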